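# The Treewidth of Grounding: A Decidable Classification of Function-Free Epistemic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for Epistemic Logic Programs (ELPs) and Answer Set Programming (ASP) can exploit small treewidth, but grounding may destroy this structure before the solver sees it. We determine exactly when this happens. We consider safe programs without function symbols or aggregates, and a grounder that instantiates derivable positive bodies and evaluates comparisons and negated input atoms. For every such program, either the worst-case treewidth of the grounding on inputs of treewidth $k$ is $\Theta(k^c)$ for an integer $c$, or it grows at least linearly with the input size on a family of inputs of constant treewidth. The second case has a single combinatorial cause. It is decidable which case holds, and $c$ is computable. For programs without evaluated comparisons or negations, we also prove a decidable dichotomy for inputs of bounded degree. Finally, if only input predicates are simplified away, then every order-independent problem with a treewidth-preserving encoding has finite Myhill–Nerode index.

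## 1 Introduction

Epistemic Logic Programs (ELPs) add to Answer Set Programming (ASP) an operator $\mathbf{not}$, where $\mathbf{not}\,\ell$ says that $\ell$ fails in some answer set (Shen and Eiter 2016). Deciding consistency of ground ELPs is $\Sigma^P_3$-complete, and treewidth is an important tool for coping with this complexity. The solver *selp* of Bichler et al. (2020) translates a ground ELP into long ASP rules, which can be split into short ones when the ELP has small treewidth. Hecher et al. (2020) solve ground ELPs of bounded treewidth in linear time.

Users, however, write non-ground encodings and apply them to data. Whether the structure of the data reaches the solver depends on the encoding.

**Example 1.** The following ELP raises an alarm at every node that failures of weak links could cut off from all exits.

$$\begin{aligned}
up(X,Y)\vee down(X,Y)&\leftarrow weak(X,Y)\\
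reach(S,S)&\leftarrow node(S)\\
reach(S,Y)&\leftarrow reach(S,X),\ link(X,Y),\ \neg down(X,Y)\\
ok(S)&\leftarrow reach(S,X),\ exit(X)\\
alarm(S)&\leftarrow node(S),\ \mathbf{not}\ ok(S)
\end{aligned}$$

On a star with $n$ nodes, its grounding can have treewidth $\Omega(n)$. Now give $up$ and $down$ an extra first argument $S$, and add $node(S)$ to the body of the first rule. This second encoding raises the same alarms and has more ground atoms. Yet its grounding has treewidth $O(k)$ on every input of treewidth $k$. □

Bichler et al. end their paper by asking for a way of writing ELPs that keeps treewidth low. For ASP, two sufficient conditions are known. *Guarded* programs preserve bounded treewidth, and *connection-guarded* programs do so on inputs of bounded degree (Bliem et al. 2017, 2020; Bliem 2018). Neither class contains the second encoding above. To our knowledge, no exact criterion was known, even for positive programs.

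**Contributions.** We treat safe ELPs without function symbols or aggregates, under the grounding procedure of Section 2. This includes disjunctive ASP programs.

- We assign to each program a *rank*. If the rank is an integer $c$, the worst-case treewidth of the grounding on inputs of treewidth $k$ is $\Theta(k^c)$. Otherwise it is at least linear in the input size on some inputs of constant treewidth. The latter happens exactly when a pattern that we call an *unguarded handover* can occur (Theorem 9).
- We show that the rank is computable. If the input predicates have bounded arity, deciding whether it is finite is EXPTIME-complete (Theorem 11).
- For programs without evaluated comparisons or negations, we show that it is decidable whether bounded treewidth is preserved on inputs of bounded degree. One family of binary trees witnesses every failure (Theorem 12).
- We show that an order-independent problem with an encoding of finite rank has finite index, provided that only input predicates are simplified away (Theorem 15). This gives unconditional lower bounds for all such encodings of a problem.

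Section 2 fixes the setting. Section 3 proves the classification and compares it with earlier work. Section 4 passes from encodings to problems, and Section 5 lists open questions.

## 2 Preliminaries

**Epistemic Logic Programs.** Constants are taken from a dense linear order without endpoints. Terms are variables or constants. A *program* $\Pi$ is a finite set of rules

$$\alpha_1\vee\dots\vee\alpha_l\leftarrow\beta_1,\dots,\beta_m,\ \lambda_1,\dots,\lambda_n,\ \tau_1,\dots,\tau_o .$$

The $\alpha_i$ and $\beta_i$ are atoms. Each $\lambda_i$ is a default-negated atom or a possibly default-negated epistemic literal. Some predicates are *input predicates*, and these do not occur in heads. Each $\tau_i$ is a *test* to be evaluated by the grounder: a comparison ($\neq$ or $<$) or a negated input atom. Rules are safe, meaning that every variable occurs in some $\beta_i$. A program without tests is *plain*. Plain programs may use any negation among the $\lambda_i$.

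Throughout, $K$ is the set of constants of $\Pi$, $p$ is its number of predicates, and $a\ge1$ bounds their arities. Constants in asymptotic notation depend on $\Pi$.

The semantics is needed only in Section 4. Let $\Phi$ be a set of epistemic literals of a ground ELP. Replace $\mathbf{not}\,\ell$ by $\top$ if it belongs to $\Phi$, and by $\neg\ell$ otherwise. The ELP is *consistent* if, for some $\Phi$, the resulting program has an answer set, and $\Phi$ consists of exactly those epistemic literals $\mathbf{not}\,\ell$ of the ELP for which $\ell$ fails in one of its answer sets.

**Grounding.** An *instance* $D$ consists of a finite set $\mathrm{dom}(D)\supseteq K$ of constants, called its elements, and a set of input facts over them. Its graph $G_D$ joins two elements if they occur together in a fact. The treewidth and degree of $D$ are those of $G_D$.

The *possible atoms* and *applicable substitutions* are defined by simultaneous induction. Facts of $D$ are possible. A substitution $\sigma$ for a rule is applicable if all $\sigma(\beta_i)$ are possible and all $\sigma(\tau_i)$ hold in $D$. In that case all $\sigma(\alpha_i)$ are possible. The *grounding* $\mathrm{gr}(D)$ consists of the facts and the applicable rule instances, with tests removed.

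Grounders usually simplify some atoms away. We therefore fix an arbitrary set of *hidden* predicates and call the others *visible*. The *primal graph* $H_D$ has the visible atoms of $\mathrm{gr}(D)$ as vertices, and joins two of them if they share a rule. In our examples, exactly the input predicates are hidden. The setting of Bliem et al. (2017) is that of plain ASP programs with nothing hidden. We study

$$\mathrm{gw}_\Pi(k)=\sup\{\mathrm{tw}(H_D)+1 : \mathrm{tw}(D)\le k\},$$

where the empty graph has treewidth 0. We call $\Pi$ *treewidth-preserving* if this number is finite for all $k$.

A *homomorphism* of instances fixes $K$ and preserves facts. An *embedding* is, in addition, injective and preserves order and non-facts. Both act on atoms argument by argument. Induction on the definition of grounding gives the following.

- **(G)** An embedding $D\to D'$ maps applicable substitutions to applicable substitutions, and hence connected sets of $H_D$ to connected sets of $H_{D'}$. If $\Pi$ is plain, so does every homomorphism.

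**Tree Decompositions.** We use two standard separator facts; cf. Flum and Grohe (2006, Chapter 11).

- **(T1)** Let the vertices of $G$ have non-negative weights of total at most $j\theta$, where $\theta>0$ and $j\ge1$ is an integer. Then one can delete at most $(j-1)(\mathrm{tw}(G)+1)$ vertices so that every component has weight at most $\theta$.
- **(T2)** Let $s\geq1$. Suppose that for every non-empty $W\subseteq V(H)$, one can delete at most $s$ vertices so that no component contains more than half of $W$. Then $\mathrm{tw}(H)\le3s$.

For (T1), root an optimal decomposition. Repeatedly take a lowest node whose subtree still carries weight greater than $\theta$, delete its bag, and discard the weight in that subtree. There are fewer than $j$ rounds.

## 3 Classifying Encodings

We first define the patterns that force large treewidth. We then show that there are no others, and that the patterns can be found algorithmically.

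### 3.1 The Rank of a Program

An atom *meets* a set if one of its arguments lies in the set, and *avoids* it otherwise.

**Definition 2.** A *splitting* of $D$ partitions $\mathrm{dom}(D)$ into a set $S\supseteq K$, a set $B$, and *blocks* $U_1,\dots,U_m$, such that no fact meets two blocks. Parts may be empty. The *coordinates* of the splitting are the blocks and the singletons $\{b\}$ with $b\in B$.

For $c\ge1$, a *$c$-obstruction* is a splitting together with a non-empty connected set $C$ of vertices of $H_D$ such that

- **(O1)** every atom of $C$ meets a block or contains at least $c$ distinct elements of $B$, and
- **(O2)** every coordinate is avoided by some atom of $C$.

The *rank* of $\Pi$ is the supremum of all $c$ for which some instance has a $c$-obstruction, and 0 if there is no such $c$.

Intuitively, a block can be copied any number of times without affecting the treewidth of the input much, whereas each copy of an element of $B$ may cost one unit of treewidth. For $c>a$, condition (O1) just says that every atom meets a block. Hence the rank lies in $\{0,\dots,a,\infty\}$.

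**Definition 3.** Let $x,y\notin K$ be distinct elements of $D$. A *handover* between $x$ and $y$ is a walk $v_0,\dots,v_m$ in $H_D$, with $m\ge1$, such that $x$ occurs exactly in $v_0,\dots,v_{m-1}$ and $y$ occurs exactly in $v_1,\dots,v_m$. It is *unguarded* if no fact of $D$ contains both $x$ and $y$.

A *run* of an element in a walk is a maximal interval of positions at which it occurs. Suppose that runs of two elements outside $K$ overlap or abut, and that neither contains the other. Write them as $[i,j]$ and $[i',j']$ with $i<i'\le j+1$ and $j<j'$. Then $v_{i'-1},\dots,v_{j+1}$ is a handover between the two elements.

**Lemma 4.** Consider a family of pairwise disjoint sets of elements outside $K$, with no handover between elements of different sets. If every atom of a walk meets one of the sets, then one set is met by every atom of the walk.

*Proof.* The runs of the elements of these sets cover all positions. List the inclusion-maximal intervals among them from left to right, and choose for each an element of which it is a run. Consecutive intervals overlap or abut and are not nested, so their elements are related by a handover. All chosen elements therefore lie in one set. □

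The upper bound comes from a search for a separator that can only fail at an obstruction.

**Proposition 5.** Let $0\le c\le a$. If $\mathrm{tw}(D)\le k$ and $D$ has no $(c+1)$-obstruction, then

$$\mathrm{tw}(H_D)\le 3p\,(|K|+2a)^a\,\bigl(2a(k+1)\bigr)^c .$$

*Proof.* Let $W\subseteq V(H_D)$ be non-empty. Call a set of atoms *heavy* if it contains more than half of $W$. Give each element of $D$ the number of atoms of $W$ containing it as its weight. The total is at most $a|W|$. By (T1), there is a set $B_0$ with $|B_0|<2a(k+1)$ such that each component of $G_D-(B_0\cup K)$ is met by at most half of the atoms of $W$. Take these components as blocks. Then every heavy set contains, for each block, an atom that avoids it.

We construct sets $K=S_0\subset S_1\subset\cdots\subseteq B_0\cup K$ with $|S_i\setminus K|=i$. Let $X_i$ consist of the atoms that have all arguments in $B_0\cup K$ and at most $c$ distinct arguments outside $S_i$. If $H_D-X_i$ has no heavy component, we stop.

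Otherwise let $C_i$ be its unique heavy component, and consider the splitting with $S=S_i$ and $B=B_0\setminus S_i$. By the choice of $X_i$, the set $C_i$ satisfies (O1) for $c+1$. It satisfies (O2) for all blocks because it is heavy. As there is no $(c+1)$-obstruction, some $b_i\in B_0\setminus S_i$ occurs in every atom of $C_i$. Put $S_{i+1}=S_i\cup\{b_i\}$.

Since $X_i\subseteq X_{i+1}$, the heavy components are nested. Every atom of $C_i$ thus contains the distinct elements $b_0,\dots,b_i$, and the process stops with $i\le a$.

An atom of the final $X_i$ is specified by a set of at most $c$ elements of $B_0$, a predicate, and arguments from that set and $S_i$. Hence $|X_i|\le(|B_0|+1)^c\,p\,(|K|+2a)^a$. Now apply (T2). □

Our lower bounds use a canonical-path argument.

**Lemma 6.** Let $I=I_1\times\dots\times I_z$ be finite and non-empty, and let $(C_f)_{f\in I}$ be non-empty connected vertex sets of a graph $H$. Suppose that $C_f$ and $C_g$ intersect whenever $f$ and $g$ differ in one position. Suppose also that each vertex lies in $C_f$ for at most an $\varepsilon$-fraction of all $f$. Then

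$$\mathrm{tw}(H)+1\ge\frac1{2(z+1)\varepsilon}.$$

*Proof.* Choose $v_f\in C_f$ for each $f$. Give a vertex $v$ the weight $\Pr[v_f=v]$, for uniform $f$. By (T1), some set $X$ of at most $\mathrm{tw}(H)+1$ vertices leaves only components of weight at most $1/2$.

Draw $f$ and $g$ independently. With probability at least $1/2$, no component of $H-X$ contains both $v_f$ and $v_g$. Let $f^{(i)}$ agree with $g$ in the first $i$ positions and with $f$ elsewhere. The union of $C_{f^{(0)}},\dots,C_{f^{(z)}}$ is connected and contains $v_f$ and $v_g$. It therefore intersects $X$ with probability at least $1/2$. Each $f^{(i)}$ is uniform, so this probability is at most $(z+1)|X|\varepsilon$. □

**Copying coordinates.** Take a splitting of $D$ and a number $N_Z\ge1$ for each coordinate $Z$. Replace each $x\in Z$ by copies $x^1,\dots,x^{N_Z}$, placed consecutively at the position of $x$ in the order. For each choice $f$ of one index $f_Z$ per coordinate, let $h_f$ fix $S$ and send $x\in Z$ to $x^{f_Z}$. Define

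$$D^*=\bigcup_f h_f(D).$$

Erasing superscripts maps facts of $D^*$ to facts of $D$. Hence every $h_f$ also preserves non-facts and is an embedding.

No fact meets two blocks. So $D^*$ has a tree decomposition in which each bag consists of $S$, all copies of elements of $B$, and at most one copy of one block.

**Proposition 7.** If some instance has a $c$-obstruction, then $\mathrm{gw}_\Pi(k)=\Omega(k^c)$.

*Proof.* Let the obstruction be $C$, in an instance $D$ with $z$ coordinates. Make $N$ copies of each element of $B$ and $N^c$ copies of each block. Then $\mathrm{tw}(D^*)\le N|\mathrm{dom}(D)|$.

By (G), each $C_f=h_f(C)$ is connected. If $f$ and $g$ differ only at $Z$, then $h_f$ and $h_g$ agree on an atom of $C$ that avoids $Z$, and such an atom exists by (O2).

Next fix an atom $u$ of $H_{D^*}$. If $u=h_f(v)$, then $v$ is obtained from $u$ by erasing superscripts. By (O1), the condition $u\in C_f$ thus fixes the index of a block or the indices of $c$ elements of $B$. It holds for at most an $N^{-c}$-fraction of all $f$.

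Lemma 6 gives $\mathrm{tw}(H_{D^*})+1\ge N^c/(2z+2)$. Take $N=\lfloor k/|\mathrm{dom}(D)|\rfloor$. □

**Proposition 8.** If some instance has an unguarded handover, then there are instances $D_N$ of bounded treewidth, with $O(N)$ elements and facts, such that $H_{D_N}$ contains a subdivision of the complete bipartite graph $K_{N,N}$.

*Proof.* Shorten the handover between $x$ and $y$ to a path $v_0,\dots,v_m$. Use the splitting with blocks $\{x\}$ and $\{y\}$ and with $B=\emptyset$. Let $D_N$ be obtained by making $N$ copies of each block. It has $O(N)$ elements and facts, and treewidth at most $|\mathrm{dom}(D)|$.

The atom $h_{ij}(v_0)$ contains $x^i$ and does not depend on $j$. The atom $h_{ij}(v_m)$ contains $y^j$ and does not depend on $i$. The inner atoms of the path between them contain both $x^i$ and $y^j$, and no other copies. These $N^2$ paths are therefore internally disjoint. □

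We can now state the classification.

**Theorem 9.** Let $\Pi$ be a program as in Section 2. If $\Pi$ has finite rank $c$, then $\mathrm{gw}_\Pi(k)$ is finite for all $k$, and $\mathrm{gw}_\Pi(k)=\Theta(k^c)$. Moreover, the following are equivalent:

1. $\Pi$ has infinite rank.
2. Some instance has an unguarded handover.
3. There are instances of bounded treewidth and size $O(N)$ whose groundings have treewidth at least $N$, for all $N$.
4. $\Pi$ is not treewidth-preserving.

*Proof.* Propositions 5 and 7 give the first statement, the lower bound being trivial for $c=0$. Hence (4) implies (1). Proposition 8 shows that (2) implies (3), and (3) clearly implies (4).

For (1) ⇒ (2), take an $(a+1)$-obstruction and a walk in $C$ that visits all of $C$. Every atom on it meets a block, but by (O2) no block is met by all of them. By Lemma 4, there is a handover between elements of different blocks. It is unguarded. □

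**Example 10.** For the first encoding of Example 1, consider the facts $node(s)$, $link(s,x)$, $link(x,y)$ and $weak(x,y)$. The edge between $reach(s,x)$ and $down(x,y)$ is an unguarded handover between $s$ and $y$. The rank is infinite.

For the second encoding, suppose that $C$ is a 2-obstruction. All atoms of $C$ have the same first argument $s$, so $s\in S$ by (O2). By (O1), $C$ contains no $ok$ or $alarm$ atom, and each of its $reach$ atoms meets a block. Some $reach$ atom must be present, since otherwise all atoms of $C$ have the same arguments, contrary to (O1) and (O2). The elements substituted for $X$ and $Y$ in a rule always share a fact. Hence, if an atom of $C$ meets a block, so do its neighbours in $C$, and it is the same block. This contradicts (O2). On the other hand, an edge between $reach(s,x)$ and $reach(s,y)$ with $B=\{x,y\}$ is a 1-obstruction. The rank is 1.

Finally, consider the rules

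$$q(X,Y)\leftarrow start(X,Y),\qquad q(X,Y)\leftarrow q(Z,W),\,e(X,Z),\,e(X,W),\,e(Y,Z),\,e(Y,W).$$

The recursion has no guard and keeps no argument fixed. Still, for adjacent atoms, every argument of one shares a fact with every argument of the other. So there is no unguarded handover, and the rank is at most $a=2$. One instance of the second rule with four distinct elements, all in $B$, shows that it is 2. □

### 3.2 Computing the Rank

Obstructions range over infinitely many instances. To search for them, we express their existence by a positive program and abstract its derivations.

**Colours.** Given an obstruction, choose $v\in C$ and merge all blocks avoided by $v$ into one. Conditions (O1) and (O2) persist, and at most $a+1$ blocks remain. We may thus describe splittings by colouring elements with $S,B,0,\dots,a$. Elements of $K$ have colour $S$, and no fact contains two different numerical colours.

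**The auxiliary program.** Fix $c$. For each rule of $\Pi$, let $body$ stand for its atoms $\beta_i$ and tests $\tau_i$. The auxiliary program contains all rules $\alpha_i\leftarrow body$, together with:

- $edge(u,v)\leftarrow body$, for all visible atoms $u,v$ of the rule outside its tests (possibly $u=v$), provided that both satisfy (O1);
- $conn(u,v)\leftarrow edge(u,v)$ and $conn(u,v')\leftarrow conn(u,v),\,edge(v,v')$;
- $miss_i(u)\leftarrow conn(u,v)$, provided that the $i$-th argument of $u$ has colour $S$ or $v$ avoids its coordinate;
- $goal\leftarrow edge(u,u),\,miss_1(u),\dots,miss_n(u)$, where $n$ is the arity of $u$.

Here an atom used as an argument abbreviates its argument list, with its predicate becoming part of the relation name. In the last three items, $u,v,v'$ range over the visible predicates applied to fresh variables. The provisos depend only on equalities and colours.

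The program has polynomial size. It derives $goal$ exactly if the colouring is the splitting of a $c$-obstruction. Indeed, $C$ can be taken as the component of $u$ among the atoms satisfying (O1), and only coordinates met by $u$ need checking. Isolated facts are irrelevant, since a single atom cannot satisfy both (O1) and (O2).

**Certificates.** The *type* of a tuple is the isomorphism class of the ordered, coloured subinstance induced by the tuple and $K$, with the entries of the tuple and the elements of $K$ distinguished. A *certificate* is a finite tree with the following properties.

- Each node is labelled by an auxiliary rule and a type of its variables that satisfies its input atoms, tests and provisos. The root has head $goal$.
- Each node has one child per non-input body atom. The head of the child has the same predicate and the same argument type as that atom.

A certificate $T$ defines an instance $D_T$. Take disjoint copies of the types at its nodes. Identify their copies of $K$, and identify the arguments of each body atom with those of the corresponding head. Extend the orders to a common linear order, one tree edge at a time.

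Adjacent types agree on their shared elements, and the nodes containing a given element form a subtree. Hence each type is an induced subinstance of $D_T$. It follows that $D_T$ is correctly coloured and derives $goal$.

Conversely, a derivation of $goal$ in an instance $D$ yields a certificate $T$, together with a colour-preserving homomorphism $D_T\to D$.

**Theorem 11.** The rank is computable in doubly exponential time. If the input predicates have bounded arity, or if all tests are comparisons, it is computable in exponential time. Under either restriction, deciding whether a program is treewidth-preserving is EXPTIME-complete.

*Proof.* For $c=1,\dots,a+1$, we test whether a certificate exists. A least fixed point computation over pairs of a predicate and a type does this in time polynomial in the number of node labels. There are at most doubly exponentially many types, and exponentially many for bounded input arity. If all tests are comparisons, we may add to an instance every fact that its colouring permits. Types are then determined by order and colours, so again exponentially many suffice.

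For hardness, recall that deciding whether a Datalog program derives a ground atom $g$ is EXPTIME-complete (Dantsin et al. 2001). Regard its facts as rules and add

$$q(X)\vee q'(Y)\leftarrow g,\ d(X),\ d(Y),$$

where $q,q',d$ are new and $d$ is the only input predicate. If $g$ is derivable, this rule gives an unguarded handover. Otherwise no edge of any primal graph involves a constant outside $K$, so there is no handover. □

### 3.3 Inputs of Bounded Degree

The instances of Proposition 8 may have large degree. We now classify plain programs when the degree is bounded as well, which is the setting of connection-guarded programs.

Take the complete binary tree of depth $r\ge1$. Add the elements of $K$, joined to each other, to the root and to both children of the root. Let $\mathrm{Bin}_r$ be the instance on these elements that contains every input fact whose arguments are pairwise equal or adjacent. It has $\Theta(2^r)$ elements, degree at most $|K|+3$ and treewidth at most $|K|+1$.

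An *$r$-deep obstruction* is a splitting with $B=\emptyset$, together with a non-empty connected set $C$ satisfying (O2), such that every atom of $C$ contains an element at distance at least $r$ from $S$ in $G_D$. Infinite distances are allowed. As before, we may assume that the blocks are $U_0,\dots,U_a$.

**Theorem 12.** For every plain program $\Pi$, exactly one of the following holds, and it is decidable which.

1. For some $r$, all instances of treewidth at most $k$ and degree at most $\Delta$, where $k,\Delta\ge1$, satisfy $\mathrm{tw}(H_D)=O(k^a\Delta^{ar})$.
2. The grounding of $\Pi$ on $\mathrm{Bin}_r$ has treewidth $\Omega(2^r)$.

*Proof.* The two cases clearly exclude each other.

Suppose that, for some $r$, no instance has an $r$-deep obstruction. Given $D$ and $W$, choose $B_0$ and the blocks as in Proposition 5, and put $S=B_0\cup K$. Let $X$ consist of the atoms all of whose arguments are at distance less than $r$ from $S$. Then $|X|=O(k^a\Delta^{ar})$. A heavy component of $H_D-X$ would be an $r$-deep obstruction. So there is none, and (T2) gives case 1.

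Suppose instead that $r$-deep obstructions exist for all $r$. Fix one, say $C$ in $D$. For a tuple $f=(f_0,\dots,f_a)$ of leaves of $\mathrm{Bin}_r$, define $h_f$ as follows. It fixes $K$ and sends $S\setminus K$ to the root. It sends an element of $U_i$ at distance $d$ from $S$ to the ancestor of $f_i$ at depth $\min(d,r)$.

Two elements outside $S$ that share a fact lie in the same block, and their truncated distances differ by at most one. An element outside $S$ that shares a fact with an element of $S$ is sent to a child of the root. Thus $h_f$ is a homomorphism, and $C_f=h_f(C)$ is connected by (G).

By (O2), $C_f$ and $C_g$ intersect if $f$ and $g$ differ in one position. Every atom of $C_f$ contains one of the leaves $f_i$. A fixed atom has at most $a$ arguments, so it lies in $C_f$ for at most an $a(a+1)2^{-r}$-fraction of all $f$. Lemma 6 gives case 2.

It remains to decide whether deep obstructions exist for all $r$. We modify the construction of Section 3.2. Drop the colour $B$, let elements carry an additional mark, and replace (O1) by the requirement that the atom contain a marked element. Let $\delta(D)$ be the distance between $S$ and the marked elements. An $r$-deep obstruction exists if and only if some instance with $\delta(D)\ge r$ derives $goal$. The homomorphism $D_T\to D$ preserves colours and marks, so $\delta(D_T)\ge\delta(D)$. We must therefore decide whether $\delta(D_T)$ has a finite bound over all certificates $T$.

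Let $\varphi(Y)$ say that the types at the nodes in $Y$ together contain a path from $S$ to a marked element. Elements of $D_T$ are equivalence classes of pairs of a node and a term, generated by identifications along tree edges. Hence $\varphi$ is expressible in monadic second-order logic (MSO) over $T$. Let $\nu(T)$ be the least size of a set satisfying $\varphi$, or $\infty$ if there is none. If types have at most $e$ elements, then

$$\nu(T)\le\delta(D_T)+1\le e\,\nu(T).$$

Certificates form a regular language of finite ranked trees. For such a language and an MSO formula $\varphi(Y)$, it is decidable whether there is an $N$ such that every tree in the language has a satisfying set of at most $N$ nodes. This is an instance of the boundedness problem for cost monadic logic on finite trees, which Colcombet and Löding (2010) proved decidable. □

### 3.4 Discussion and Related Work

**Writing Encodings.** Theorem 9 gives a design rule that is both necessary and sufficient: a chain of ground rules may trade one constant for another only if the two share an input fact. The long rules of *selp* contain the primal graph of the ground ELP as a minor of their rule graphs (Bichler et al. 2020). An encoding that violates the design rule thus produces, on some inputs of constant treewidth, rules whose treewidth is at least linear in the input size.

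**Stronger Grounders.** Our upper bounds remain valid for grounders that delete further rules or atoms. Decidability does not extend to grounders that fully evaluate stratified negation, since these can use any first-order sentence $\psi$ as a test. Let $\psi$ be relativized to a new unary input predicate. Then $q(X)\vee q'(Y)\leftarrow d(X),d(Y),\psi$ is treewidth-preserving exactly if $\psi$ has no finite model. This is undecidable by Trakhtenbrot's theorem.

**Comparison to Related Work.** The closest results are the sufficient conditions of Bliem et al. (2017, 2020) and Bliem (2018), proved with MSO transductions. Mitchell (2019) studies guardedness for constraint models. In a guarded program, the first edge of a handover already forces its two elements into one fact, so preservation follows from Theorem 9.

Gottlob et al. (2012) characterize the conjunctive queries that preserve bounded treewidth. The vertices of their output graph are domain elements, whereas ours are ground atoms. Fattebert et al. (2026) bound the size of Datalog relations, which Example 1 shows to be a different concern from treewidth.

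The shape of a handover is familiar from the non-hierarchical query $R(x),S(x,y),T(y)$ of Dalvi and Suciu (2007). Obermeyer et al. (2019) show that the same shape is the obstruction to efficient variable elimination in plated factor graphs. Their graphs are products of unstructured index sets. In our setting the grounding depends recursively on an input structure, handovers along facts are allowed, and the exponent $c$ has to be determined.

Among our tools, Lemma 6 follows the canonical-path method (see Sinclair 1992). The abstraction of derivations by types follows the approach to Datalog satisfiability of Levy et al. (1993).

## 4 Application: Problems with Treewidth-Preserving Encodings

In Example 1, a bad encoding could be repaired. We now show that this is not always possible.

Let $Q$ be a property of instances that is *order-independent*, that is, invariant under all injective renamings of the constants outside $K$. A program *encodes* $Q$ if $\mathrm{gr}(D)$ is consistent exactly when $D$ satisfies $Q$.

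Call a possibly infinite matrix *finite-state* if it has finitely many distinct entries and finitely many distinct rows. One may equivalently say columns. This property is preserved by combining two matrices entry by entry, and by assembling a matrix from a finite array of submatrices.

For an instance $E$, consider instances $D_1,D_2$ that contain $E$ as an induced subinstance and are otherwise renamed apart. The property $Q$ has *finite index* if, for every $E$, the matrix recording whether $D_1\cup D_2$ satisfies $Q$ is finite-state. This is the Myhill–Nerode condition for graphs (Downey and Fellows 2013).

For the rest of this section, let $\Pi$ encode $Q$ and have finite rank, with only input predicates hidden. The difficulty in proving finite index is that unboundedly many ground atoms may mention elements of both $D_1$ and $D_2$.

We may hide all input predicates, since this creates no handovers. We may also add a visible nullary fact to $\Pi$ and to the body of every other rule. Then every rule has a visible atom.

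**A universal instance.** Fix $E$. Consider the finite instances that contain $E$ as an induced subinstance and whose other elements are coloured $L$ or $R$, such that $\mathrm{dom}(E)<L<R$ and no fact meets both $L$ and $R$. These can be amalgamated as in Section 3.2.

By Fraïssé's theorem (Hodges 1993, Section 7.1), there is a countable structure $\mathbb U$ of this kind into which all of them embed, and in which every isomorphism between finite subinstances containing $E$ extends to an automorphism. All these maps fix $E$ and preserve order and colours.

The grounding of $\mathbb U$ and its primal graph $H$ are the unions of those of its finite subinstances. By Theorem 9, $H$ has no handover between $L$ and $R$.

Given a finite set $t\subseteq L\cup R$, write $L'=L\setminus t$ and $R'=R\setminus t$. An atom is *mixed* if it meets both $L'$ and $R'$. A *mixed component* is a component of the subgraph of $H$ induced by the mixed atoms. Its *core* consists of the elements of $L\cup R$ that occur in all its atoms. Neighbours of a set are understood to lie outside the set.

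**Lemma 13.** For every $t$, the following hold.

1. The core of each mixed component contains an element of $L'\cup R'$.
2. If $u$ is a neighbour of a mixed component, then all arguments of $u$ in $L'\cup R'$ belong to its core.
3. An atom meeting $L'$ but not $R'$ and an atom meeting $R'$ but not $L'$ are neither adjacent nor neighbours of the same mixed component.

*Proof.* Suppose that (1) fails for $C$. Starting from some $v\in C$, take a walk in $C$ that visits, for each argument of $v$ in $L'\cup R'$, an atom without that argument. Choose a longest run $J$ of an element of $L'\cup R'$, say of an element of $L'$. It is not the entire walk, so there is a position just outside it. The atom there contains an element of $R'$. The run of this element through that position is not contained in $J$, and it cannot contain $J$, as it would be longer. This yields a handover between $L$ and $R$, a contradiction.

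For (2), let $x\in L'$ occur in $u$; the other case is symmetric. The atom $u$ is not mixed, so it avoids $R'$. Take a walk from $u$ through the component to any of its atoms. Lemma 4, applied to $\{x\}$ and $R'$, shows that $x$ occurs throughout.

Statement (3) is Lemma 4 applied to $L'$ and $R'$. □

**Ground programs.** For a finite subinstance $D\supseteq E$ of $\mathbb U$, take the rule instances whose substitutions are applicable in $\mathbb U$ and have their values in $D$. Evaluate all literals over input predicates, deleting true literals and rules with false ones. Call the resulting set of rules $P(D)$.

This program is consistent if and only if $\mathrm{gr}(D)$ is. Indeed, every additional rule has a positive body atom that is not possible in $D$. For any guess $\Phi$, restricting an answer set to the atoms possible in $D$ therefore gives a model of its reduct. By minimality, answer sets contain only such atoms, and the additional rules have no effect on them. The guess on any additional epistemic literals can then be chosen to match.

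Consistency is expressed by a fixed MSO sentence over the incidence structure of a ground ELP (Hecher et al. 2020, Lemma 4). Let $q$ be its quantifier rank. The *theory* of a ground program, some of whose atoms carry names from a fixed finite set, is the set of MSO sentences of quantifier rank at most $q$ that it satisfies.

There are finitely many theories. By the Feferman–Vaught composition theorem (see Makowsky 2004), if two programs share no rules and only named atoms, their theories determine the theory of their union. Dropping names also respects theories. In particular, the theory of a union of $n$ such programs with equal theories is eventually periodic in $n$.

**Modules.** An atom is *over* $t$ if all its arguments lie in $\mathrm{dom}(E)\cup t$. A *$t$-module* is a set $M\subseteq V(H)$ such that

- every atom of $M$ contains all elements of $t$,
- every neighbour of $M$ is over $t$, and
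- $M$ is invariant under the automorphisms of $\mathbb U$ that fix $t$ pointwise.

Let $P_M(D)$ consist of the rules of $P(D)$ with an atom in $M$. Its atoms over $t$ are named by their predicate and by the positions of their arguments in the ordered set $\mathrm{dom}(E)\cup t$.

We define a matrix $A_M$. Its rows are the finite subinstances $D_1$ within $E\cup L$ that contain $E$ and $t\cap L$. Its columns $D_2$ are defined in the same way for $R$. The entry is the theory of $P_M(D_1\cup D_2)$.

**Lemma 14.** For every $t$-module $M$, the matrix $A_M$ is finite-state.

*Proof.* We use downward induction on $|t|$. If $|t|>a$, then $M$ is empty and the claim is trivial.

Otherwise, every mixed component that intersects $M$ is contained in $M$. By Lemma 13(1), its core properly contains $t$. Call it *left* if it has a neighbour meeting $L'$, and *right* otherwise. For $t'\supsetneq t$, let $M_{t'}$ be the union of the left components in $M$ with core $t'$. By Lemma 13(2), this is a $t'$-module. By Lemma 13(3), its neighbours avoid $R'$. Put $M_t=\emptyset$.

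Write $D=D_1\cup D_2$. Let $P^0$ consist of the rules of $P_M(D)$ all of whose atoms avoid $R'$, and set

$$P^L=P^0\cup\bigcup_{t_1}\bigcup_{t_2}P_{M_{t_1\cup t_2}}(D).$$

Here $t_1$ ranges over the sets of at most $a$ elements of $D_1$ of colour $L$ that contain $t\cap L$, and $t_2$ is defined symmetrically. The mixed atoms of a rule lie in one component, so the parts of this union share no rules. The part indexed by $t_1,t_2$ shares only atoms over $t\cup t_1$ with the other parts.

Let $P^R=P_M(D)\setminus P^L$. By Lemma 13(3), each atom of $P^R$ lies in a right component or avoids $L'$. Thus $P^L$ and $P^R$ share only atoms over $t$. It suffices to prove that the matrices of their theories are finite-state. We do this for $P^L$. The argument for $P^R$ is the same with the sides exchanged, using right components and the rules of $P^R$ without mixed atoms.

Let $A'$ be the matrix with rows $(D_1,t_1)$ and columns $(D_2,t_2)$ whose entry is the theory of $P_{M_{t_1\cup t_2}}(D)$, with only the atoms over $t\cup t_1$ named. No fact links $L$ and $R$, and the order between them is fixed. Hence isomorphisms of the two sides that fix $t$ combine, and extend to an automorphism of $\mathbb U$. An entry of $A'$ therefore depends only on the isomorphism classes of its row and column over $t$.

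There are finitely many types of $t_1$ and $t_2$ over $\mathrm{dom}(E)\cup t$. For each pair of types, the corresponding submatrix of $A'$ is either constant or arises from one matrix $A_{M_{t'}}$ with $t'\supsetneq t$, by repeating rows and columns and dropping names. By induction, $A'$ is finite-state.

Now record the following finite information about $D_2$:

1. which types over $\mathrm{dom}(E)\cup(t\cap R)$ are realized in $D_2$ by tuples no longer than the largest number of variables in a rule;
2. for each distinct column of $A'$, the number of sets $t_2$ for which $(D_2,t_2)$ has that column, counted up to a common threshold and period for all the theories involved.

Fix any $D_1$. Item 1 determines $P^0$. To see this, replace the values that a substitution takes in $D_2$ by a tuple of the same type. This replacement extends to an automorphism fixing $D_1$ and $t$. So it preserves applicability and the truth of input literals, and leaves the resulting rule of $P^0$ unchanged.

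For each $t_1$, item 2 determines the theory of $\bigcup_{t_2}P_{M_{t_1\cup t_2}}(D)$ with the atoms over $t\cup t_1$ named. This union meets the rest of $P^L$ only in named atoms. Applying the composition theorem once for each $t_1$, we see that the recorded information determines the theory of $P^L$.

This holds for every $D_1$, so the matrix for $P^L$ has finitely many distinct columns. □

**Theorem 15.** Let $Q$ be order-independent, and let $\Pi$ be a treewidth-preserving encoding of $Q$ in which only input predicates are hidden. Then $Q$ has finite index.

*Proof.* The set $M=V(H)$ is an $\emptyset$-module with $P_M(D)=P(D)$. After renaming constants, every union $D_1\cup D_2$ over $E$ embeds into $\mathbb U$, with the two sides coloured $L$ and $R$. Whether it satisfies $Q$ is determined by the corresponding entry of $A_M$. Apply Lemma 14. □

Problems of finite index are decided by tree automata on decompositions of fixed width (Downey and Fellows 2013), and such decompositions can be found in linear time (Bodlaender 1996). So $Q$ is decidable in time linear in the *input* on each class of bounded treewidth, even when the grounding has superlinear size. If $Q$ is a graph property, it is also definable in counting MSO with edge sets on each such class, by the theorem of Bojańczyk and Pilipczuk (2016). Combining Theorems 9 and 15 gives a lower bound.

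**Corollary 16.** Let $Q$ be order-independent and not of finite index. Then every program as in Section 2 that encodes $Q$ and hides only input predicates has groundings of treewidth $\Omega(n)$ on a family of inputs of size $O(n)$ and constant treewidth.

For example, this applies to deciding whether there are equally many red and blue elements. Taking $i$ red elements on one side and $j$ blue elements on the other gives an infinite identity matrix. Disjunction, epistemic negation, comparisons and predicates of high arity cannot avoid the lower bound.

## 5 Conclusions

For function-free, aggregate-free programs under the grounding of Section 2, one computable invariant determines the effect of grounding on treewidth. Finite rank $c$ gives worst-case treewidth $\Theta(k^c)$, and infinite rank always stems from an unguarded handover. Within this setting, the result gives an exact criterion for the encoding technique that Bichler et al. asked for.

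Several questions remain open. For programs of infinite rank, we have not determined the exact growth of treewidth in the input size. We do not know whether Theorem 12 extends to programs with tests, or how aggregates change the classification. It would also be useful to find rewritings that lower the rank automatically, as was done by hand in Example 1.
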